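# Near-optimal active causal identification with latent variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** When latent confounders are present, observational data determine the causal relations only up to a partial ancestral graph (PAG). An intervention on one variable reveals the edge marks at that variable, and complete rules are known for propagating such local background knowledge. The rules do not say *how to choose the interventions so that few are needed*. We give a deterministic polynomial-time strategy that identifies the maximal ancestral graph (MAG) with at most $11+9\log_2\delta$ times the worst-case number of interventions of the best strategy for the given PAG. Here $\delta$ is the largest number of ∘→ edges at a vertex. The factor does not depend on the number $d$ of variables, and it is 8 if there are no such edges. We present two applications. First, we show that the optimal competitive ratio against the worst-case verification number is $\Theta(\log d)$ with latent variables. Second, we show that the maximum entropy criterion can be worse than optimal by a factor $d^{1/2-o(1)}$, and that the optimal number of interventions is NP-hard to approximate within $d^{1-\varepsilon}$, although our strategy nearly attains it.

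*Keywords:* Causal discovery, Active learning, Latent variables, Background knowledge, Partial ancestral graph

## 1. Introduction

Causal discovery aims to learn which variables cause which. If some common causes are unobserved, the relations among the observed variables are represented by a MAG [2]. Observational data identify only its Markov equivalence class, which is represented by a PAG [3]. The circles of the PAG are the causal questions that the data leave open. Experiments can settle them, but experiments are costly.

Wang et al. [1] observed that intervening on a variable, and testing which neighbors respond, reveals all the marks at that variable. They gave sound and complete rules for this *local background knowledge* (BK). On these rules they built an active learning framework, whose goal is to identify the MAG with as few interventions as possible. They select the interventions by a maximum entropy heuristic. This leaves the main question about the framework open: *can an efficient strategy come close to the fewest interventions that the given PAG allows?*

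The difficulty specific to latent variables lies in the ∘→ edges. Without latent variables, the undetermined edges fall into chordal components that can be treated independently. The ∘→ edges have no such decomposition. They can encode long binary searches, and they can also encode the maximum clique problem.

In this paper, we answer the question with a strategy in two stages. The first stage resolves the ∘–∘ edges within a constant factor of the optimum. The second resolves the ∘→ edges by sweeping through the variables in causal order. In a sweep, each intervention either removes many circles or joins a set of variables on which every strategy can be forced to intervene.

We make three contributions.

1. We give a polynomial-time strategy whose approximation factor is logarithmic in the ∘→ degree and independent of the number of variables. In particular, the factor is constant on PAGs of bounded degree.
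2. We characterize the intervention sets that verify a MAG, and determine the order of the worst-case gap between verification and search.
3. We show that the maximum entropy criterion has no comparable guarantee, even with exact counts and on average under its own prior.

**Related works.** Without latent variables, adaptive single-variable interventions were studied by He and Geng [5], Hauser and Bühlmann [7], Greenewald et al. [8] and Squires et al. [9]. Porwal et al. [10] showed that the number of vertices minus the number of maximal cliques determines the verification number within a factor of two. We use their quantity as a potential. Choo et al. [11] gave an $O(\log d)$-competitive strategy, and the worst-case verification number is due to Choo and Shiragur [12]. With latent variables, Kocaoglu et al. [13] and Addanki et al. [14] design experiments on many variables at once, and do not compare with the best adaptive strategy for a PAG. We know of no published approximation guarantee for the framework of [1]. Locality is essential to that framework, since complete orientation under general BK is NP-hard [4].

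Our dynamic program over regions with few boundaries adapts to chordal graphs an idea of Berendsohn and Kozma [15] for trees. Our second stage is related to the search for an order ideal studied by Linial and Saks [16].

## 2. Preliminary

We use the graph terminology of [1] and, as there, assume no selection bias. Graphs have at most $d$ vertices, logarithms are binary unless indicated, and cliques may be empty. The sets Pa, Anc and De of parents, ancestors and descendants refer to directed edges only. A vertex is its own ancestor and descendant. The symbol ∗ stands for any mark.

A *state* $\mathbb M$ is a graph obtained from a PAG by adding all the marks of one of its MAGs at some vertices, possibly none, and closing under the rules of [1]. Let $[\mathbb M]$ be the set of MAGs in the equivalence class that have all the non-circle marks of $\mathbb M$. They all have the same unshielded colliders. The *circle component* is the undirected graph of the ∘–∘ edges, which are called *circle edges*. We use five published facts.

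**(F1)** [1, Theorems 1 and 2, Lemma 3] The non-circle marks of $\mathbb M$ are exactly the marks shared by all of $[\mathbb M]$. The circle component is chordal, and its connected components are induced subgraphs of $\mathbb M$. Moreover $\mathbb M$ is *balanced*: if $a$ ∗→ $b$ ∘–∗ $c$, then $a$ ∗→ $c$, and if in addition $a\to b$, then $a\to c$ or $a$ ∘→ $c$.

**(F2)** [3, Theorem 2; 1, Lemma 16.1] Replacing every ∘→ by →, and orienting the circle component acyclically without unshielded colliders, gives a member of $[\mathbb M]$.

**(F3)** [1, Algorithm 1, Lemma 13] The marks at a vertex $y$ can be incorporated in polynomial time. If $\mathbb M$ has no circle edges, the update first changes only circles at possible descendants of $y$. The rest of the update consists of applications of the rules in Appendix A, each turning a ∘→ into →.

**(F4)** [17, 18] Replacing $x\to y$ by $x\leftrightarrow y$ in a MAG gives a Markov equivalent MAG if and only if:

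1. there is no other directed path from $x$ to $y$;
2. every parent of $x$ is a parent of $y$, and $z\leftrightarrow x$ implies $z$ ∗→ $y$;
3. no discriminating path for $x$ ends with the edge $x\to y$.

**(F5)** [1, Proposition 3] Any two members of $[\mathbb M]$ are connected by single mark changes within $[\mathbb M]$.

We also need the problem without latent variables. A *moral orientation* of a chordal graph $G$ is an acyclic orientation in which every *family* $\mathrm{Fa}(v)=\mathrm{Pa}(v)\cup\{v\}$ is a clique. In the *parent game* on $G$, a moral orientation is hidden and a query at $v$ returns $\mathrm{Pa}(v)$. Let $\mathrm{opt}(G)$ be the least worst-case number of queries that determine the orientation. At any time, the connected components of the undetermined edges, including isolated vertices, are called *blocks*. The following facts are standard [5–7, 19].

**(G1)** Blocks are induced subgraphs, and all vertices of a block have the same parents outside it. The orientations consistent with the answers are obtained by choosing a moral orientation of each block independently.

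**(G2)** A moral orientation of a connected graph has a unique source. Every ordering of a clique begins a topological order of some moral orientation.

Let $\omega(G)$ be the clique number of $G$. Let $e(G)$ be the number of vertices minus the number of maximal cliques.

## 3. A near-optimal strategy

In this section, we present the strategy and its guarantee. The proofs follow in Section 3.2.

### 3.1. Our results

**Definition 1** *(strategy).* Let $\mathbb M$ be a state and let $\mathcal M\in[\mathbb M]$ be hidden. An *intervention* on $x$ reveals all the marks of $\mathcal M$ at $x$. A *strategy* chooses interventions deterministically and adaptively until only one MAG is consistent with the answers. Let $\mathrm{opt}(\mathbb M)$ be the least worst-case number of interventions of any strategy, with no limit on computation.

**Definition 2** *(critical vertex).* A vertex $x$ is *critical* for $\mathcal M\in[\mathbb M]$ if another member of $[\mathbb M]$ differs from $\mathcal M$ only in marks at $x$. Let $\nu(\mathbb M)$ be the largest number of critical vertices of any member of $[\mathbb M]$.

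**Proposition 1.** *Interventions on a set $Q$ identify $\mathcal M$ if and only if $Q$ contains every vertex that is critical for $\mathcal M$. Hence $\nu(\mathbb M)\le\mathrm{opt}(\mathbb M)$.*

The first stage deals with the circle edges.

**Theorem 1.** *Let $G$ be the circle component of a state $\mathbb M$. Then $\mathrm{opt}(G)\le\mathrm{opt}(\mathbb M)$, and both marks of every circle edge can be determined with at most $8\,\mathrm{opt}(G)$ interventions, chosen in polynomial time.*

For the second stage, suppose that $\mathbb M$ has no circle edges. Let $\vec{\mathbb M}$ be obtained by replacing every ∘→ by →. By (F2), $\vec{\mathbb M}\in[\mathbb M]$. Define the *gain* of a vertex $x$ as the number $g(x,\mathbb M)$ of edges $a$ ∘→ $c$ of $\mathbb M$ with

$$a\in\mathrm{Anc}(x,\mathbb M)\quad\text{and}\quad c\in\mathrm{De}(x,\vec{\mathbb M}).$$

All these circles disappear if every circle at $x$ turns out to be a tail. Let $\delta(\mathbb M)$ be the largest number of ∘→ edges incident with one vertex.

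> **Algorithm 1** Sweeps in causal order.
>
> **input:** a state $\mathbb M$ without circle edges, with $\delta=\delta(\mathbb M)\ge1$
>
> 1. Fix a topological order $\prec$ of $\vec{\mathbb M}$, with ancestors first.
> 2. For $\tau=2^{\lfloor3\log\delta\rfloor},\dots,4,2,1$, perform a *sweep*: visit the vertices $x$ in the order $\prec$, and whenever $g(x,\mathbb M)\ge\tau$, intervene on $x$ and update $\mathbb M$.
>
> **output:** $\mathbb M$

**Example 1.** Suppose that $a_1\to\dots\to a_N$, and that the only circles are on edges $a_i$ ∘→ $c$. The gain of $a_i$ is $i$. A tail at $a_\tau$ resolves the first $\tau$ circles, and an arrowhead resolves all the later ones. As $\tau$ is halved, such interventions perform a binary search.

**Theorem 2.** *Algorithm 1 identifies the hidden MAG with at most $(3+9\log\delta)\,\nu(\mathbb M)$ interventions.*

Combining the two stages gives the main result.

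**Theorem 3.** *There is a deterministic polynomial-time strategy with the following guarantee. For every state $\mathbb M$, and in particular for every PAG, it identifies the hidden MAG with at most*

$$\bigl(11+9\log\delta(\mathbb M)\bigr)\cdot\mathrm{opt}(\mathbb M)$$

*interventions if $\delta(\mathbb M)\ge1$, and with at most $8\,\mathrm{opt}(\mathbb M)$ interventions if $\delta(\mathbb M)=0$.*

**Discussion.** Theorem 3 places no restriction on the directed, bi-directed or circle edges, and none on the clique number. The proof of Theorem 1 also gives a factor 7 for the parent game, that is, for learning a DAG from its essential graph. The polynomial that bounds the running time of the first stage has a high degree. The second stage needs only reachability computations and the orientation rules.

### 3.2. Proofs for Section 3.1

#### 3.2.1. Proof of Proposition 1

If a critical vertex is outside $Q$, the two MAGs of Definition 2 give the same answers. Conversely, suppose that a second MAG is consistent with the answers on $Q$. By (F5) applied to the resulting state, some consistent MAG differs from $\mathcal M$ in a single mark. That mark is at a critical vertex outside $Q$. □

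#### 3.2.2. Proof of Theorem 1

The full proof is in Appendix B, and it has three steps. First, $2e(G)$ queries reduce the clique number of every block to $O(\log d)$. Second, a dynamic program solves such blocks with $3\,\mathrm{opt}(G)+2e(G)$ queries. Third, the parent game can be played with interventions on a MAG, after which $e(G)$ further interventions settle the remaining marks on the circle edges. The bound follows because $e(G)\le\mathrm{opt}(G)$.

#### 3.2.3. Proof of Theorem 2

Let $\nu$ and criticality refer to the input state. All states in this proof arise from the input by adding correct local BK, so their → and ∘→ edges point forward in $\prec$. Call the answer at $x$ *plain* if it turns every current circle at $x$ into a tail.

**Lemma 1.** *A plain answer at $x$ removes at least $g(x,\mathbb M)$ circles.*

**Proof.** Let $a$ ∘→ $c$ be counted by $g(x,\mathbb M)$. Take a shortest directed path from $x$ to $c$ in $\vec{\mathbb M}$. It has no chord, because $\vec{\mathbb M}$ is ancestral. By balance, no edge of the path except the first has a circle in $\mathbb M$. After a plain answer the whole path is directed. Then $a$ is an ancestor of $c$ in every consistent MAG, so the circle at $a$ becomes a tail by (F1). □

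**Lemma 2.** *Incorporating the marks at $y$ (i) creates arrowheads only at vertices $\succeq y$, and (ii) changes no edge whose two ends precede $y$.*

**Proof.** Possible descendants of $y$ are $\succeq y$, so (i) follows from (F3).

For (ii), consider the first change of an edge $a$ ∘→ $c$ with $c\prec y$. It is made by a rule of Appendix A. Besides adjacencies and non-adjacencies, the premise of the rule consists of arrowheads at vertices $\preceq c$, directed edges between vertices $\preceq c$, and possible directed paths. The arrowheads were present before the update, by (i). So were the directed edges, as this is the first change. Orienting circles never creates a possible directed path. Thus the rule applied before the update, which is impossible in a state. □

Call $x$ ∘→ $y$ a *pivot edge*, and $x$ a *pivot*, if this edge is the only directed path from $x$ to $y$ in $\vec{\mathbb M}$.

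**Lemma 3.** *Every pivot is critical for $\vec{\mathbb M}$. Hence there are at most $\nu$ pivots.*

**Proof.** We check (F4) for a pivot edge $x\to y$ of $\vec{\mathbb M}$. Condition 1 holds by definition.

The graphs $\mathbb M$ and $\vec{\mathbb M}$ have the same arrowheads. So $z$ ∗→ $x$ implies $z$ ∗→ $y$ by balance. If $z\to x$ in $\vec{\mathbb M}$, the ancestral property then gives $z\to y$. This is condition 2.

Suppose that $\langle q_0,q_1,\dots,q_m,x,y\rangle$ is discriminating in $\vec{\mathbb M}$. Its colliders are colliders in $\mathbb M$. Closure under $\mathcal R_1$ gives $q_1\to y$ in $\mathbb M$. Closure under $\mathcal R_4'$ then gives $q_2\to y,\dots,q_m\to y$ and finally $x\to y$. This contradicts the circle at $x$, so condition 3 holds.

The MAG with $x\leftrightarrow y$ is therefore in $[\mathbb M]$, and it differs from $\vec{\mathbb M}$ only at $x$. □

**Lemma 4.** *For every edge $a$ ∘→ $c$ there is a pivot edge $x$ ∘→ $y$ such that $g(x,\mathbb M)$ counts $a$ ∘→ $c$, and $a$ ∘→ $y$ is an edge of $\mathbb M$. Consequently $\mathbb M$ has at most $\nu\delta^3$ circles.*

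**Proof.** Take a longest directed path from $a$ to $c$ in $\vec{\mathbb M}$. Each of its edges is the only directed path between its ends. By (F1), $c\notin\mathrm{De}(a,\mathbb M)$. Let $y$ be the first vertex of the path outside $\mathrm{De}(a,\mathbb M)$, and let $x$ be its predecessor. Then $x$ ∘→ $y$ is a pivot edge, and $g(x,\mathbb M)$ counts $a$ ∘→ $c$.

Let $a=a_0\to\dots\to a_m=x$ be a directed path in $\mathbb M$. If $a_{i+1}$ ∘→ $y$, balance gives $a_i\to y$ or $a_i$ ∘→ $y$. The choice of $y$ excludes the former. By induction, $a$ ∘→ $y$.

There are at most $\nu$ choices of $x$, and then at most $\delta$ choices for each of $y$, $a$ and $c$. □

**Lemma 5.** *A sweep with threshold $\tau$ that starts with $W$ circles makes at most $W/\tau+\nu$ interventions. It leaves at most $\nu(\tau-1)$ circles.*

**Proof.** By Lemma 1, there are at most $W/\tau$ plain answers. Let $\mathbb N$ be the state at the end of the sweep. We show that every vertex $x$ whose answer was not plain is critical for the single MAG $\vec{\mathbb N}$. There are then at most $\nu$ such vertices.

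Let $\mathbb M$ be the state just before the intervention on $x$. Fix a circle $\mu$ at $x$ that the answer turned into an arrowhead. By Lemma 2(i), the rest of the sweep creates no arrowhead at a vertex before $x$. So $\vec{\mathbb M}$ and $\vec{\mathbb N}$ have the same marks at all vertices before $x$.

Starting from $\mathbb M$, incorporate the marks of $\vec{\mathbb N}$ at the vertices before $x$. The MAG $\vec{\mathbb M}$ stays consistent, so $\mu$ does not become an arrowhead. Next incorporate the marks of $\vec{\mathbb N}$ at the vertices after $x$. By Lemma 2(i), $\mu$ is still not an arrowhead. Applying (F2) to the resulting state gives a MAG that agrees with $\vec{\mathbb N}$ outside $x$ and has a tail at $\mu$. Since $\vec{\mathbb N}$ has an arrowhead there, $x$ is critical.

Now let $x$ be a pivot of $\mathbb N$. It still has a circle, so it was not intervened on, and its gain was at most $\tau-1$ when it was visited. By Lemma 2(ii), later interventions did not change its ancestors in the state. The sets of circles and of possible descendants of $x$ can only have shrunk. Hence $g(x,\mathbb N)\le\tau-1$. Lemmas 3 and 4 give the second claim. □

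**Proof of Theorem 2.** Every sweep starts with at most $2\nu\tau$ circles. For the first sweep this follows from Lemma 4, and for the others from Lemma 5. So each of the at most $1+3\log\delta$ sweeps makes at most $3\nu$ interventions. The sweep with $\tau=1$ leaves no circle. □

#### 3.2.4. Proof of Theorem 3

Apply Theorem 1. Every remaining circle lies on a ∘→ edge of $\mathbb M$, so $\delta$ has not increased. The set of consistent MAGs has not grown, so $\nu$ has not increased either. If circles remain, apply Theorem 2 and Proposition 1. □

## 4. Application 1: verification and search

### 4.1. Our results

By Proposition 1, every MAG has a unique minimal verifying set, and $\nu(\mathbb M)$ is the worst-case verification number. It is the cost of confirming a correct guess. The next result determines how much more is needed without a guess.

**Theorem 4.** *The strategy of Theorem 3 makes $O(\nu(\mathbb M)\log d)$ interventions. There are PAGs on which every strategy needs $\Omega(\nu(\mathbb M)\log d)$.*

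**Remark 1.** For DAGs, the same bound holds with the verification number of the true graph [11]. With latent variables this is impossible. Take the complete PAG with only circle edges. Consider the MAGs with $k=O(\log d)$ sources and $d-k$ sinks, where the sinks have distinct parent sets of size $k/2$ and all other edges are bi-directed. A new tail at a sink would violate the ancestral property, so only the sources can be critical. Yet an adversary can declare the first $d-k$ intervened variables to be sinks.

### 4.2. Proofs for Section 4.1

Let $G$ be the circle component. Every moral orientation of $G$ can be verified with $e(G)$ queries [10], and found with $O(\log d)$ times its verification number [11]. Thus $\mathrm{opt}(G)=O(e(G)\log d)$. By Theorems 1 and 2, it suffices to prove $e(G)\le\nu(\mathbb M)$.

Let $D$ be a moral orientation of $G$, and let $\mathcal M_D$ be the MAG given by (F2). Exactly $e(G)$ vertices $u$ have a family in $D$ that is not a maximal clique (Lemma 8). We show that each such $u$ is critical for $\mathcal M_D$.

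Let $w$ be the first vertex, in a topological order of $D$, that is adjacent in $G$ to all of $\mathrm{Fa}(u)$. Then $\mathrm{Pa}(w)=\mathrm{Fa}(u)$ in $D$. Together with balance, this shows that in $\mathcal M_D$ a third vertex $z$ has $z$ ∗→ $u$ if and only if it has $z$ ∗→ $w$. Conditions 1 and 2 of (F4) for $u\to w$ follow from the ancestral property.

Suppose that a discriminating path ends in $q,u,w$. Then $q\to w$, and $q\leftrightarrow u$ by condition 1. Reversing $u\to w$ gives another moral orientation $D'$. But $\mathcal M_{D'}$ contains $q\to w\to u\leftrightarrow q$, contradicting (F2). So condition 3 holds, and $u$ is critical.

For the lower bound, take a path of circle edges. Its $2d-1$ MAGs are directed away from one vertex or from one bi-directed edge, so $\nu=2$. Each intervention has at most three outcomes, so $\mathrm{opt}\ge\log_3(2d-1)$. □

## 5. Application 2: the maximum entropy criterion

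### 5.1. Our results

The criterion of [1], adapted from [5], selects a variable whose marks have maximum entropy under the uniform distribution on $[\mathbb M]$. We show that it can fail badly even if the entropies are computed exactly. The same construction shows that the value of the optimum cannot be estimated efficiently.

**Theorem 5.**

1. *There are PAGs $\mathcal P$ with $\mathrm{opt}(\mathcal P)=O(\log d)$ on which the maximum entropy criterion makes $\Omega(\sqrt d/\log d)$ interventions on average over a uniformly random member of $[\mathcal P]$.*
2. *For every $\varepsilon>0$, it is NP-hard to approximate $\mathrm{opt}(\mathcal P)$ within a factor $d^{1-\varepsilon}$.*

On the PAGs of the first part, our strategy makes $O(\log^2d)$ interventions in the worst case.

### 5.2. Proofs for Section 5.1

Let $\Gamma$ be a nonempty undirected graph, and let $(\Lambda_i)_{i\in I}$ be a nonempty family of sets of its vertices. Define a mixed graph on vertices $z,h_1,h_2$, vertices $c_v,p_v$ for $v\in\Gamma$, and vertices $a_i,b_i$ for $i\in I$. Its edges are:

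- $b_i\to a_i\to z$, $a_i\to c_v$ and $z\to c_v$, for all $i$ and $v$;
- $b_i\to c_v$ for $v\in\Lambda_i$;
- $c_v\leftrightarrow c_{v'}$ for each edge $vv'$ of $\Gamma$;
- $p_v\leftrightarrow c_v$, $h_j\leftrightarrow p_v$ and $h_j\leftrightarrow b_i$, for all $v$, $i$ and $j$.

This graph is ancestral. An inducing path between non-adjacent vertices would contain a bi-directed edge whose two ends both have children. There is no such edge, so the graph is a MAG. Let $\mathcal P$ be its PAG.

**Lemma 6.** *The members of $[\mathcal P]$ correspond to the choices of a clique $J$ of $\Gamma$ and sets $J_i\subseteq J\cap\Lambda_i$. The member is obtained by making $z\to c_v$ bi-directed for $v\in J$, and $a_i\to c_v$ bi-directed for $v\in J_i$.*

**Proof.** Every arrowhead at $h_j$, $b_i$, $p_v$ or $c_v$ belongs to an unshielded collider. Rule $\mathcal R_1$ then fixes the edges out of $b_i$, the edge $a_i\to z$, and the edges $a_i\to c_v$ with $v\notin\Lambda_i$. Only the stated marks can vary. The set $J$ must be a clique to avoid new unshielded colliders, and $J_i\subseteq J$ by the ancestral property.

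Conversely, make the changes one at a time, first at $z$ and then at the $a_i$. Conditions 1 and 2 of (F4) hold at each step. Condition 3 holds because, when $x\to c_v$ is changed, no parent of $c_v$ has an arrowhead from $x$. □

**Proof of Theorem 5.** For the first part, let $\Gamma$ consist of $k$ disjoint cliques, called groups, of size $m=\lceil k\log^2k\rceil$. For each group, take $\ell=\lceil2\log k\rceil$ indices $i$ with $\Lambda_i$ equal to that group. Then $d=\Theta(k^2\log^2k)$. Intervening on $z$ first shows that $\mathrm{opt}(\mathcal P)\le\ell+1$.

Suppose that all interventions so far were on vertices $a_i$ and returned $J_i=\emptyset$. Suppose also that some group is *fresh*, meaning that none of its $a_i$ has been intervened on. A group with $t$ remaining vertices $a_i$ accounts for $(1+2^t)^m-1$ MAGs with $J\ne\emptyset$. So $J$ is a nonempty subset of a fresh group, except with probability $\eta=O(k(2/3)^m)$. Given that group, each of its elements is missing from $J$ with probability at most $2^{-\ell}$.

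The entropy at $z$ is therefore at most

$$\log(k+1)+\eta m+O(m\ell2^{-\ell})=O(\log k).$$

The entropy at a vertex $a_i$ of a fresh group is at least

$$H(J_i\mid J)=\mathbb E\,|J\cap\Lambda_i|\ge(1-\eta)\frac m{2k}=\Omega(\log^2k).$$

For large $k$, the criterion thus selects another vertex $a_i$. It continues in this way at least until it reaches the group that contains $J$. That group is uniformly distributed, so the expected number of interventions is at least $k/2$.

For the second part, let $\Gamma$ be any graph on $N$ vertices, with one set $\Lambda_v=\{v\}$ for each vertex. Then $d=4N+3$. Intervening on $z$ and then on the $a_v$ with $v\in J$ takes at most $1+\omega(\Gamma)$ interventions. If $J$ is a maximum clique and all $J_v$ are empty, all these vertices are critical. Hence $\mathrm{opt}(\mathcal P)=1+\omega(\Gamma)$. The clique number is NP-hard to approximate within $N^{1-\varepsilon}$ for every $\varepsilon>0$ [20]. □

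## 6. Conclusion

We have given a polynomial-time strategy for identifying a MAG whose approximation factor depends only, and logarithmically, on the ∘→ degree of the PAG. It also attains the optimal order of competitive ratio against worst-case verification. We have not shown that the factor $\log\delta$ is necessary against the optimal strategy, and it is open whether an absolute constant is possible for all PAGs. Our guarantees assume a correct PAG and correct answers, and they compare with deterministic strategies that observe local marks. Noisy tests, and strategies that use the whole interventional distribution, deserve further study.

## Appendix A. Rules that create tails

The following rules of [1, 3] turn $a$ ∘→ $c$ into $a\to c$.

- $\mathcal R_1$: some $z$ ∗→ $a$ is not adjacent to $c$.
- $\mathcal R_4'$: there is a discriminating path $\langle q_0,q_1,\dots,q_m,a,c\rangle$ for $a$. That is, $q_0$ is not adjacent to $c$, and $q_1,\dots,q_m$ are colliders on the path and parents of $c$.
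- $\mathcal R_8$: $a\to b\to c$ for some $b$.
- $\mathcal R_9$: there is an uncovered possible directed path $\langle a,b,\dots,c\rangle$ with $b$ and $c$ distinct and non-adjacent.
- $\mathcal R_{10}$: there are uncovered possible directed paths from $a$ to two parents of $c$, whose second vertices are distinct and non-adjacent.

## Appendix B. Detailed proof of Theorem 1

Let $G$ be chordal, and let $D$ be a moral orientation with a fixed topological order. We identify vertex sets with induced subgraphs. Write $\mathrm{Com}(S)$ for the set of vertices adjacent to every vertex of $S$. For $s\notin\mathrm{De}(R)$, let $U_D(s,R)$ be the component containing $s$ of

$$\mathrm{Com}(\mathrm{Pa}(s))\setminus\mathrm{De}(R).$$

By (G1), the blocks are independent games. So the sum of opt over the blocks is always at most $\mathrm{opt}(G)$, and it is at most $\mathrm{opt}(G)-1$ after an optimal first query.

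**Lemma 7.**

*(a) $\mathrm{De}(v)$ is the component of $G-\mathrm{Pa}(v)$ containing $v$. If $v$ lies on an induced path, then $\mathrm{De}(v)$ contains an end of that path.*

*(b) Let $U=U_D(s,R)$. Every $u\in U$ has $\mathrm{Pa}(u)\setminus U=\mathrm{Pa}(s)$. No directed path leaves $U$ and returns. Replacing $D$ on $U$ by any moral orientation of $U$ gives a moral orientation of $G$.*

*(c) After queries on a set $Q$, a block with source $s\notin Q$ equals $U_D(s,Q\setminus\mathrm{Anc}(s))$.*

**Proof.** (a) An induced path that starts with an edge out of $v$ is directed, and directed paths from $v$ avoid $\mathrm{Pa}(v)$. Also, at most one neighbor of $v$ on an induced path is a parent of $v$.

(b) Put $S=\mathrm{Pa}(s)$. By (a), $U\subseteq\mathrm{De}(s)$, so $S\subseteq\mathrm{Pa}(u)$. Any other parent of $u$ is adjacent to all of $S$ and is outside $\mathrm{De}(R)$, so it lies in $U$. A returning path would pass through $S$, which contains no descendant of $s$. The last claim follows, since parent sets remain cliques and no cycle can arise.

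(c) A queried vertex is a block by itself, so this block avoids $Q$. By (G1), the block lies in $\mathrm{Com}(\mathrm{Pa}(s))$, and directed paths enter it only through $\mathrm{Pa}(s)$. So it is contained in the stated set. That set also avoids $Q$. By (b) and (G2), all its edges are undetermined. □

Consider one query at $v$ in a connected graph $H$. By (c), if $v$ is not the source, then $H-\mathrm{De}(v)$ is a block. We call it the *outer* block. Apart from $\{v\}$, every other block has the form $U_D(s,\emptyset)$ within $H$, and we call it *inner*.

A vertex is *loose* if its family is not a maximal clique. The source of a connected graph with at least two vertices is loose.

**Lemma 8.**

*(a) There are exactly $e(G)$ loose vertices. For each $1\le t<\omega(G)$, one of them has a family of size $t$.*

*(b) A vertex that is loose in its block is loose in $G$. Hence the sum of $e$ over the blocks is at most $e(G)$.*

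*(c) Every block $H$ satisfies $e(G)-e(H)\ge\omega(G)-\omega(H)$.*

*(d) $e(G)\le\mathrm{opt}(G)$.*

**Proof.** (a) Each maximal clique is the family of exactly one vertex, namely its last one (cf. [10]). Let $w$ be the first vertex with $|\mathrm{Fa}(w)|>t$, and let $u$ be its last parent. Then $\mathrm{Pa}(w)\subseteq\mathrm{Fa}(u)$ and $|\mathrm{Fa}(u)|\le t$. So $\mathrm{Fa}(u)=\mathrm{Pa}(w)$ has size $t$ and is not maximal.

(b) The set $S$ of outside parents of a block is a clique, and it is adjacent to the whole block. Adding $S$ to a non-maximal family of the block gives a non-maximal family of $G$.

(c) The loose vertices of $H$ have families in $G$ of sizes between $|S|+1$ and $|S|+\omega(H)-1$. By (a), at least $\omega(G)-\omega(H)$ other sizes occur among the loose vertices of $G$.

(d) Let an adversary declare each queried vertex $v$ to be the source of its block, and work within that block. Let $u\ne v$ be loose, with $w$ adjacent to all of $\mathrm{Fa}(u)$. The new block of $u$ is a component of $\mathrm{Com}(S)$ for some $S\subseteq\mathrm{Pa}(u)$. It contains $w$, so $u$ stays loose. Thus the sum of $e$ over the blocks falls by at most one per query, and it is zero at the end. □

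**Lemma 9.** *Let $L=\lceil\log_{4/3}d\rceil+1$. At most $2e(G)$ queries, chosen in polynomial time, make the clique number of every block less than $4L$.*

**Proof.** We work in rounds. A round starts from a block $H$ with $\omega=\omega(H)\ge4L$. By Lemma 8(a), $e(H)\ge2L$. So at any time at most one block $H'\subseteq H$ has $e(H')>e(H)-L$. Call it the *main* block. We query in the main block, and the round ends when there is none.

Consider the sum of $\max(e-L,0)$ over all blocks. At the start of the round, $H$ contributes $e(H)-L$. At the end, its blocks contribute at most $e(H)-2L$, whether none, one or several of them have $e>L$. Hence there are at most $e(G)/L$ rounds. We show that each takes at most $2L$ queries.

Call a maximal clique of $H'$ *big* if it has more than $\omega-L$ vertices, and let $m\le d$ be the number of big cliques. By Lemma 8(c), $m\ge1$. The number $m$ never increases, because distinct maximal cliques of an induced subgraph extend to distinct maximal cliques. It suffices to find a query that ends the round, decreases $e(H')$, or reduces $m$ to at most $3m/4$.

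Work within $H'$. Suppose that a query at $v$ leaves a main block $H''$ with $e(H'')=e(H')$, and put $B=\mathrm{De}(v)$. By Lemma 8(b), $H'$ and $H''$ have the same loose vertices. These include the source of $H'$, so $H''=H'-B$ and $B$ has no loose vertex. Also, every maximal clique of $H''$ is the family of a vertex that is not loose, so it is maximal in $H'$. Thus the big cliques of $H''$ are big cliques of $H'$ that avoid $B$.

To choose $v$, take a maximal clique $K$ such that each component of $H'-K$ meets at most $m/2$ big cliques. A weighted centroid of a clique tree has this property. Each big clique other than $K$ meets exactly one component.

*Case 1: every component that meets a big clique has at least $\omega-L$ neighbors in $K$.* We have $\omega-L\ge3|K|/4$. By averaging, there is $v\in K$ such that at least $3m/4$ big cliques either equal $K$ or meet a component adjacent to $v$. Query $v$. The clique $\mathrm{Pa}(v)$ meets at most one component. By Lemma 7(a), every other component adjacent to $v$ lies in $B$. So at least $m/4$ big cliques meet $B$, as required.

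*Case 2: some component that meets a big clique $K_1$ has fewer than $\omega-L$ neighbors in $K$.* Some big clique $K_2$ avoids this component. Let $Z$ be a minimal subset of its neighbors such that $K_1\setminus Z$ and $K_2\setminus Z$ lie in different components $A_1,A_2$ of $H'-Z$. Query any $v\in Z$. By minimality, $v$ has neighbors in both $A_1$ and $A_2$. The clique $\mathrm{Pa}(v)$ avoids one of them, say $A_1$. Then $A_1\subseteq B$, so the last vertex $w$ of $K_1$ is in $B$.

We show that $B$ contains a loose vertex, so that the query ends the round or decreases $e(H')$. Suppose not. For $u\in B\setminus\{v\}$, the last parent $p$ of $u$ lies in $B$, and $\mathrm{Pa}(u)\subseteq\mathrm{Fa}(p)$. The inclusion is strict because $p$ is not loose. Hence $|\mathrm{Fa}(p)|\ge|\mathrm{Fa}(u)|$.

Following last parents from $w$ to $v$ gives a sequence of cliques from $K_1=\mathrm{Fa}(w)$ to $\mathrm{Fa}(v)$. Consecutive ones share at least $|K_1|-1>|Z|$ vertices, so all of them meet $A_1$. Since $v\in Z$, the set $\mathrm{Pa}(v)$ meets $A_1$, a contradiction. □

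**Lemma 10.** *For connected $G$, a strategy for the parent game with at most $3\,\mathrm{opt}(G)+2e(G)$ queries can be computed in time $(2^{\omega(G)}d)^{O(1)}$.*

**Proof.** Let $\mathcal U$ be the family of components of the sets $\mathrm{Com}(S)\setminus(B_1\cup B_2\cup B_3)$. Here $S$ is a clique, and each $B_i$ is empty or a component of $G$ minus a clique. There are at most $2^{\omega(G)}d$ cliques, so $\mathcal U$ can be listed in the stated time.

Put $f(U)=0$ for single vertices, and $f(U)=\infty$ for larger sets outside $\mathcal U$. For the remaining sets, put

$$f(U)=1+\min_{v\in U}\ \max_{\text{answers at }v}\ \sum_{\text{resulting blocks }U'}f(U').$$

By (G2), the possible answers are the cliques among the neighbors of $v$ in $U$. The resulting blocks are given by Lemma 7(c). So $f$ can be computed in the stated time, and it defines a strategy with at most $f(G)$ queries. It remains to bound $f(G)$.

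Say that $U$ has *rank at most $q$*, with *witness* $R$, if $U=U_D(s,R)$ for some $D$, $s$ and $R$ with $|R|\le q$. The whole graph has rank 0. By Lemma 7(a), sets of rank at most 3 belong to $\mathcal U$.

Suppose that we query $v$ in the game on such a set $U$. By Lemma 7(b), we may change $D$ on $U$ to agree with the answer. This changes no $\mathrm{Pa}(r)$ with $r\in R$, and hence no $\mathrm{De}(r)$. By Lemma 7(b) and (c), the inner blocks have witness $R$, and the outer block has witness $R\cup\{v\}$. Any $r\in R\cap\mathrm{De}(v)$ can be dropped from the latter witness.

*Claim. If $U$ has rank 3, then one query, possibly followed by a second in the outer block, leaves the source of $U$ either alone or in a block of rank at most 2. All blocks produced are single vertices or have rank at most 3.*

Let $R=\{r_1,r_2,r_3\}$. Each $\mathrm{De}(r_i)$ has a neighbor $c_i\in U$, since otherwise $r_i$ could be dropped. By Lemma 7(a), $c_i\in\mathrm{Pa}(r_i)$. So a query at $v$ lets us drop $r_i$ whenever $c_i\in\mathrm{De}(v)$.

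Let $\Pi$ be an induced path in $U$ from $c_1$ to $c_2$. If $c_3\in\Pi$, query $c_3$. By Lemma 7(a), we can drop $r_3$ and one of $r_1,r_2$. Otherwise, take a shortest path in $U$ from $c_3$ to $\Pi$. Let its last edge be $wa$, with $a\in\Pi$, and query $w$.

- Suppose $c_3\notin\mathrm{De}(w)$. Then the predecessor of $w$ on this path is a parent of $w$. It has no neighbor on $\Pi$, so the clique $\mathrm{Pa}(w)$ avoids $\Pi$. Thus $\Pi\subseteq\mathrm{De}(w)$, and we drop $r_1$ and $r_2$.
- Suppose $c_3,a\in\mathrm{De}(w)$. Then $\mathrm{De}(w)$ contains an end of $\Pi$, and we again drop two vertices.
- Suppose $c_3\in\mathrm{De}(w)$ and $a\to w$. The outer block contains $a$ and has witness $\{r_1,r_2,w\}$. Unless it is a single vertex, query $a$. We can then drop $w$ and one of $r_1,r_2$.

This proves the claim.

Put $h(U)=3\,\mathrm{opt}(U)+2e(U)$. We show by induction on $|U|\ge2$ that $f(U)\le h(U)-2$ for rank at most 2, and $f(U)\le h(U)$ for rank 3.

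For rank at most 2, make an optimal first query. The resulting blocks are single vertices or have rank at most 3, and their values of $h$ sum to at most $h(U)-3$. So $f(U)\le h(U)-2$.

For rank 3, make the queries of the claim. If the source ends in a block with at least two vertices, the induction hypothesis saves 2 on that block. Otherwise the source is no longer loose, so the sum of $e$ has fallen, which also saves 2. Either saving pays for the queries. □

**Proof of Theorem 1.** By (F2), each moral orientation $D$ of the circle component $G$ gives a different member of $[\mathbb M]$. Its marks at $v$ are determined by $\mathrm{Pa}(v)$. Hence $\mathrm{opt}(G)\le\mathrm{opt}(\mathbb M)$.

Apply Lemma 9, and then Lemma 10 to each block. This solves the parent game in polynomial time with at most $3\,\mathrm{opt}(G)+4e(G)$ queries.

We run this strategy against the hidden MAG $\mathcal M$. When it queries $v$ in a block $H$, we intervene on $v$. As the parents of $v$ within $H$, we return the set $C$ of vertices $u\in H$ with $u$ ∗→ $v$ in $\mathcal M$. By (F1), no induced path of $G$ has a collider in $\mathcal M$. So $C$ is a clique, and the answer is legal by (G1) and (G2). The game therefore ends with some moral orientation $D$.

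We claim that $u\to w$ in $D$ implies $u$ ∗→ $w$ in $\mathcal M$. Consider the query, at $v$ in $H$, that determined this edge, and work within $H$. Let $B=\mathrm{De}(v)$ be the component of $H-C$ containing $v$. Every induced path from $v$ in $B$ starts with a tail in $\mathcal M$, so it is directed in $\mathcal M$. Thus $B\subseteq\mathrm{De}(v,\mathcal M)$. The edges of $H-B$ stay undetermined, so $w\in B$. We use induction on the position of $w$ in $D$.

- If $u=v$, then $w\notin C$, so $v\to w$ in $\mathcal M$.
- If $u\notin B$, then $u\in C$. An edge $w\to u$ in $\mathcal M$ would make $v$ an ancestor of $u$, contradicting $u$ ∗→ $v$.
- Otherwise $u$ lies in an inner block. This block is a component of $\mathrm{Com}(S)$, where $S$ is its set of outside parents. As $w$ is not in the block, some $p\in S$ is not adjacent to $w$. By induction, $p$ ∗→ $u$ in $\mathcal M$. Hence $u\to w$ in $\mathcal M$.

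Finally, intervene on the $e(G)$ loose vertices of $D$. If $u$ is not loose and $u\to w$ in $D$, then some parent $p$ of $u$ is not adjacent to $w$. Since $p$ ∗→ $u$ in $\mathcal M$, we have $u\to w$ in $\mathcal M$.

These deductions hold for every MAG consistent with the answers, so all the marks on $G$ are determined. The number of interventions is at most $3\,\mathrm{opt}(G)+5e(G)$, which is at most $8\,\mathrm{opt}(G)$ by Lemma 8(d). □
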